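# The Backward Cost of Frozen Weights: Operation Counts for Exact Partial Layer Training of Deep Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning with Partial Layer Training (FedPLT), a client updates a fraction $r$ of the neurons and freezes the rest. The efficiency analysis of FedPLT charges $2+4r$ floating-point operations (FLOPs) per weight and iteration, against $6$ for full training. We study how far this count can be improved for exact stochastic gradient descent (SGD) on sigmoid networks with $L$ layers of equal width $n$. Programs may use arithmetic operations and exponentials in any way.

Fix $L$, $r$ and a batch size $b\ge L\lceil 1/r\rceil$, and let the width and the number of iterations grow. If a fraction $r$ of every layer is trained, the optimal cost per weight and iteration lies between $4-10/L$ and $4-4/L$. The same bounds hold for full training, so the computational saving vanishes with depth. Training only the top $rL$ layers costs at most $4r$.

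For every fixed batch size, including $b=1$, we prove the corresponding count of $2-O(1/L)$ multiply–accumulate instructions per weight, among programs that retain $o(n^2)$ values from the forward pass. Small batches with unrestricted memory remain open.

## I. Introduction

Federated learning [2] often runs on devices that cannot afford to train a whole model. A common remedy is to keep the full forward pass and update only some parameters. FedPMT [3] trains the top layers. FedPLT, proposed by Dabaja and El-Azouzi [1], spreads the trained neurons across all layers.

Section VII of [1] puts the cost of $\tau$ local iterations on a model with $P$ weights at

$$\Xi^{\rm plt}=(\alpha+\beta r)\,\tau P, \tag{1}$$

where $r$ is the trained fraction. Its numerical example takes $\alpha=2$ and $\beta=4$. This formula also determines the training ratios assigned to stragglers.

Ordinary backpropagation does not achieve (1), because the error signal must cross frozen weights to reach the trained neurons below them. That observation concerns only one algorithm. Another could preprocess the frozen weights, postpone updates, share work between examples, or differentiate in forward mode. Each of these ideas saves operations in some regime.

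An order-of-magnitude bound cannot settle the matter, since all the competing counts are $\Theta(\tau P)$. We need the leading constant, and in particular a lower bound on backward work that adds to the forward work.

We obtain such bounds for exact SGD on equal-width sigmoid networks. The constants below refer to the limit of large width and many iterations, and hold up to $O(1/L)$.

- **A separate lower bound for the backward pass.** Suppose a fraction $q$ of the first layer is trained and $b\ge L\lceil1/q\rceil$. Every program spends two FLOPs per weight going forward and two further FLOPs per weight going backward, however many of these weights are frozen.
- **A matching algorithm.** For every mask and fixed batch size, four FLOPs per weight and iteration suffice. Layers below the first trained layer cost a vanishing amount.
- **Small batches.** For any fixed $b$ and $q$, programs with activation memory $o(n^2)$ need two multiply–accumulate instructions per weight, and this is attained. For $b=1$, such programs cannot meet the FLOP count (1) when $r<3/8$ and the network is deep enough.
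- **A regime with no backward cost.** If the total number of trained neurons is bounded, the optimal constant is two FLOPs. Some condition on the size of the mask is therefore necessary.

## II. Related Work

Three lines of work bear on this question.

1. **Cost models for partial training.** Standard training is usually charged six FLOPs per weight and example [4]. CoCoFL [5] notes that a frozen block above a trained one must still propagate gradients, so freezing removes only one of its three matrix products. Savings from stopping backpropagation at a frozen prefix are counted in [6] and measured in [7]. These results describe particular implementations and are not lower bounds.

2. **Complexity of networks and their derivatives.** The Baur–Strassen theorem [8] bounds the cost of a gradient from above. Finding an optimal Jacobian accumulation is NP-complete [9]. The closest lower bound is due to Saha, Xu, Ye and Yu [10]. They determine the cost of transformer inference with large embedding dimension, up to subpolynomial factors, for circuits with exponential and logarithmic gates, provided the matrix multiplication exponent exceeds two. Bounds of that precision cannot distinguish training from inference, or one mask from another.

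3. **Algebraic techniques.** Counting the parameters that a program can absorb goes back to Motzkin and Belaga; see [11, Ch. 5]. Winograd [12] treated matrix–vector products with preprocessing, and Frandsen, Hansen and Miltersen [13] proved lower bounds for dynamic algebraic problems. We handle exponentials with Ax's theorem [14].

Our algorithm combines known tools: Strassen multiplication [15], the thin matrix products of Brockett and Dobkin [16], and deferred low-rank updates as in [17], [18]. The main new step is in the lower bound. We show that the backward stage of any program must absorb almost all the weights a second time, when the batch is large or the activation memory is small.

## III. Background and Preliminary Analysis

### A. Partial Layer Training

Let $\sigma(z)=e^z/(1+e^z)$. The network has weight matrices $W_1,\dots,W_L\in\mathbb R^{n\times n}$, so $P=Ln^2$. At local iteration $t\le\tau$, example $i\le b$ produces preactivations $z$ and activations $h$:

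$$h_0^{t,i}=x^{t,i},\qquad z_l^{t,i}=W_l^th_{l-1}^{t,i},\qquad h_l^{t,i}=\sigma(z_l^{t,i}).$$

Write $D_l^{t,i}=\operatorname{diag}\big(h_l^{t,i}\odot(1-h_l^{t,i})\big)$. For the cross-entropy loss with labels $y^{t,i}$, the error signals are

$$\delta_L^{t,i}=h_L^{t,i}-y^{t,i},\qquad \delta_l^{t,i}=D_l^{t,i}(W_{l+1}^t)^\top\delta_{l+1}^{t,i}.$$

Let $\Pi_l$ be the coordinate projection onto the neurons of layer $l$ assigned to the client. The local update of FedPLT is

$$W_l^{t+1}=W_l^t-\eta\sum_{i=1}^b\Pi_l\,\delta_l^{t,i}\,(h_{l-1}^{t,i})^\top. \tag{2}$$

Let $f$ be the first layer with $\Pi_f\ne0$, and set

$$p=L-f,\qquad m=\operatorname{rank}\Pi_f,\qquad \kappa=\lceil n/m\rceil .$$

For equal widths, the balanced allocation of [1] trains a fraction $r$ of every layer, so $f=1$ and $m=rn$. Full training has $f=1$ and $m=n$. FedPMT has $p=rL-1$.

### B. Formalizing Computation Cost

A *program* is a sequence of instructions of the forms $u\pm v$, $uv$, $u/v$, $e^u$ and $uv+w$. Operands are inputs, real constants or earlier values. We use two costs:

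- $\Xi_{\rm mac}$ is the number of instructions.
- $\Xi$ is the number of FLOPs, where a multiply–accumulate $uv+w$ counts as two and every other instruction as one.

Thus $\Xi\le2\Xi_{\rm mac}$. When analyzing a program, we split each multiply–accumulate into a product and a sum. Call sums, differences and exponentials *charged*. Their number is at most $\Xi_{\rm mac}$.

The following assumptions hold throughout.

- **Assumption 1 (Network).** Training follows (2). The labels and the step size $\eta\neq0$ are arbitrary fixed constants.
- **Assumption 2 (Inputs).** The entries of $W_1^1,\dots,W_L^1$ and of all $x^{t,i}$ are separate inputs, as in one local epoch. All are available from the start.
- **Assumption 3 (Exactness).** On some open ball $\Omega$ of inputs, the program never divides by zero and outputs $\Pi_lW_l^{\tau+1}$ for every $l$.

No intermediate quantity of backpropagation has to be computed. The lower bounds also cover comparisons, because a branching program of bounded length follows a single path on some smaller ball.

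### C. The Stages of an Arbitrary Program

We first define forward and backward stages for a program that need not resemble backpropagation.

Consider functions on $\Omega$ modulo additive constants. Let $Z$ be the rational span of all scalar preactivations. Let $\Lambda_s$ be the rational span of the arguments exponentiated in the first $s$ instructions.

Give *level* $0$ to the preactivations below layer $f$ and to those of frozen neurons in layer $f$. Give every other entry of $z_l^{t,i}$ the level $(t,l)$. Levels are ordered lexicographically, with $0$ first. Let $\operatorname{lev}(s)$ be the highest level that occurs in an element of $\Lambda_s\cap Z$, or $0$ if there is none.

**Lemma III.1.** *The scalar preactivations form a basis of $Z$, so $\operatorname{lev}$ is well defined. It is nondecreasing and takes every value $(t,l)$ with $1\le t\le\tau$ and $f\le l\le L$.*

*Let $s(t,l)$ be the last time at which $\operatorname{lev}<(t,l)$. If $l>f$, there is an example $i$ such that all entries of $z_f^{t,i},\dots,z_{l-1}^{t,i}$ lie in $\Lambda_{s(t,l)}$.*

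The proof is in Appendix A. For $p\ge2$, define:

- the *forward stage* of iteration $t$ as the instructions in $\big(s(t,f+1),\,s(t,L)\big]$;
- the *backward stage* of iteration $t<\tau$ as those in $\big(s(t,L),\,s(t+1,f+1)\big]$.

All these stages are disjoint.

A value computed in a forward stage is *stored* if it is, or descends from, an exponential of that stage, and is an operand in the next backward stage. The *activation memory* $M$ is the largest number of values stored in one iteration. Weights and tables prepared before the stage do not count. Ordinary backpropagation has $M\le bpn$.

## IV. Partial Layer Training with Deferred Updates

### A. Sharing One Product Across a Mini-Batch

After preprocessing, a matrix can be applied to several vectors at almost the cost of one. The rank bound behind this is due to Brockett and Dobkin [16]. Appendix C includes a proof.

**Lemma IV.1.** *For every $b$ and $\varepsilon>0$ there is a constant $C$ with the following property. After $Cn^2$ instructions on $W\in\mathbb R^{n\times n}$ alone, the product $WX$ can be computed for any $X\in\mathbb R^{n\times b}$ with $(1+\varepsilon)n^2+Cn$ instructions.*

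### B. The Scheme

To reuse the preprocessing while the weights change, we hold the updates in factored form for $T$ iterations.

**Algorithm 1 (Deferred updates).** For each block of at most $T$ iterations:

1. Let $\bar W_l$ be the current weights, and let $U_l$ and $H_l$ be matrices with no columns.
2. For $l=1,\dots,f$, compute $\bar W_lh_{l-1}^{t,i}$ for all examples of the block together, using Strassen multiplication. Apply $\sigma$ when $l<f$.
3. For $l>f$, preprocess $\bar W_l$ and $\bar W_l^\top$ as in Lemma IV.1.
4. In each iteration, run the forward and backward recursions using $W_l^t=\bar W_l-U_lH_l^\top$. Compute all preactivations of a layer before applying $\sigma$. Then append the columns $\eta\Pi_l\delta_l^{t,i}$ to $U_l$ and $h_{l-1}^{t,i}$ to $H_l$.
5. Form $\bar W_l-U_lH_l^\top$ using Strassen multiplication.

**Theorem IV.2 (Upper bound).** *Fix $b$ and $\varepsilon>0$. For all sufficiently large $n$ and $\tau$, and every depth and mask, Algorithm 1 with a suitable $T$ has $M\le bpn$ and*

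$$\Xi\le2\,\Xi_{\rm mac}\le\tau\,(4pn^2+\varepsilon P).$$

*If the total number of trained neurons is at most a fixed $\nu$, a variant achieves $\Xi\le\tau(2pn^2+\varepsilon P)$ for sufficiently large $n$ and $\tau$.*

The proof is in Appendix C. The required widths are very large, so the theorem identifies the optimal constant and is not a practical proposal.

## V. Lower Bound Analysis

For $p\ge2$, define

$$N_F=(p-2)n^2,\qquad N_B=\min\{p-1,\lfloor b/\kappa\rfloor\}\,(n^2-n),$$

$$N_B'=(p-1)(n^2-n)-\Big\lceil\frac{(p-1)\kappa}{b}\Big\rceil M .$$

**Proposition V.1 (One-iteration bound).** *Let $p\ge2$. Under Assumptions 1–3, every program satisfies the following.*

1. *Each forward stage has at least $2N_F$ FLOPs and at least $N_F$ charged operations.*
2. *Each backward stage has at least $2N_B$ FLOPs and at least $N_B$ charged operations.*
3. *Each backward stage has at least $\frac32N_B'$ FLOPs and at least $N_B'$ charged operations.*

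The idea for the backward bound is as follows. Before the next iteration can proceed, the program must carry the output errors to the trained neurons of layer $f$. For one example, this map has only $mn$ coefficients. Different examples give different maps built from the same weights, and $(p-1)\kappa$ such maps contain almost all those weights as independent parameters.

With a large batch, the stage must realize all these maps. With small memory, it must be able to realize any of them after a change in a few stored values.

Appendix B gives the proof. Summing over the disjoint stages yields the main lower bound.

**Theorem V.2 (Finite-horizon bound).** *Let $p\ge2$. Under Assumptions 1–3, every program satisfies*

$$\Xi\ge(\tau-1)\Big(2N_F+\max\{2N_B,\tfrac32N_B'\}\Big),$$

$$\Xi_{\rm mac}\ge(\tau-1)\Big(N_F+\max\{N_B,N_B'\}\Big).$$

In the two corollaries below, $L$, $f$, $b$ and $q\in(0,1]$ are fixed, the mask has $m\ge qn$, and $n,\tau\to\infty$. Each combines Theorems IV.2 and V.2, using $\kappa\le\lceil1/q\rceil$. For $p\le1$ the lower bounds are trivial.

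**Corollary V.3 (Large batch, any memory).** *If $b\ge(p-1)\lceil1/q\rceil$, the least FLOP count $\Xi^*$ over all programs satisfies*

$$\frac{4p-6}{L}-o(1)\;\le\;\frac{\Xi^*}{\tau P}\;\le\;\frac{4p}{L}+o(1).$$

**Corollary V.4 (Any batch, small memory).** *Every family of programs with $M=o(n^2)$ satisfies*

$$\frac{\Xi_{\rm mac}}{\tau P}\ge\frac{2p-3}{L}-o(1),\qquad \frac{\Xi}{\tau P}\ge\frac{7p-11}{2L}-o(1).$$

*Some such family has $\Xi_{\rm mac}/(\tau P)\le 2p/L+o(1)$.*

Under either hypothesis, the leading cost is governed by the position of the first trained layer. The fractions trained above it do not enter.

## VI. Efficiency Analysis

### A. Computation Saving

Formula (1) predicts a relative saving of $\frac23(1-r)$ over full training. Take the balanced allocation and $b\ge L\lceil1/r\rceil$. Corollary V.3 places the optimal costs of both methods in $[4-10/L,\;4-4/L]$, up to $o(1)$. When both are implemented optimally, the saving is therefore

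$$\Delta^{\rm comp}\le\frac{3}{2(L-1)}+o(1).$$

By Corollary V.4, the same inequality holds for instruction counts at every fixed batch size, among programs with $M=o(n^2)$.

For $b=1$ we can also compare with (1) in absolute terms. With $M=o(n^2)$ and large $n$ and $\tau$:

- $(1+2r)\tau P$ multiply–accumulates do not suffice if $L(1-2r)>5$;
- $(2+4r)\tau P$ FLOPs do not suffice if $L(3-8r)>18$;
- for $r\ge1/2$, Algorithm 1 uses fewer FLOPs than (1).

For $b>1$, one might multiply $\alpha$ and $\beta$ by $b$. Our lower bounds do not contradict that larger count. The uplink savings of FedPLT are also unaffected.

### B. Choice of Allocation

Placing the same budget in the top $rL$ layers costs at most $(4r+o(1))\tau P$. Under the hypothesis of Corollary V.3, the balanced allocation is thus more expensive by a factor of at least $(1-\frac5{2L})/r-o(1)$. The accuracy gains over FedPMT reported in [1] compare equal numbers of trained parameters. In deep equal-width networks, these do not correspond to equal computation.

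### C. Numerical Example

The example in [1] has $P=5\times10^6$ and $\tau=150$, and assigns $2.13$ GFLOPs to a client with $r=0.21$. It does not fix an architecture. We take $n=500$ and $L=20$, so that $p=19$ and $\kappa=5$.

| Setting | Count from (1) | Theorem V.2 |
|---|---|---|
| $b\ge90$, any memory | $2.13\times10^9$ FLOPs | $\Xi\ge2.60\times10^9$ |
| $b=1$, $M\le pn$ | $1.065\times10^9$ multiply–accumulates | $\Xi_{\rm mac}\ge1.17\times10^9$ |

## VII. Conclusion

For wide, deep sigmoid networks and a sufficiently large fixed batch, exact local SGD costs four FLOPs per iteration for each weight above the first trained layer. This holds whenever a fixed fraction of that layer is trained, and freezing the weights above it does not change the constant.

We have not settled small batches. With $o(n^2)$ activation memory, the multiply–accumulate count is sharp, but the FLOP constant is only known to lie between $3.5$ and $4$. With unrestricted memory and $b=1$, it lies between $2$ and $4$. The lower bounds also do not cover ReLU activations, logarithm instructions, or approximate and quantized training.

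## Appendix A: Structure of an Arbitrary Program

Let $Y$ be the list of inputs, and let $X\subset Y$ be the data inputs. All values are real-analytic on $\Omega$, and we work in the field of fractions of such functions.

**Step 1: Independence of exponentials.** We use the following case of Ax's theorem [14, Theorem 3]. If analytic functions $a_1,\dots,a_N$ on $\Omega$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(a_1,\dots,a_N,e^{a_1},\dots,e^{a_N})\ge N+\operatorname{rank}(\partial a_j/\partial Y_i).$$

**Lemma A.1.** *If, in addition, every $a_j$ lies in $\mathbb R(Y,e^{a_1},\dots,e^{a_N})$, then $Y,e^{a_1},\dots,e^{a_N}$ are algebraically independent over $\mathbb R$.*

*Proof.* Choose nonzero reals $\lambda_i$ so that the $a_j$ and the $\lambda_iY_i$ remain independent modulo constants. Each successive $\lambda_i$ has to avoid only countably many values. Ax's theorem for the enlarged family gives transcendence degree at least $N+2|Y|$. The field in question is generated by the $N+2|Y|$ elements $Y_i$, $e^{\lambda_iY_i}$ and $e^{a_j}$. These are therefore independent. ∎

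**Step 2: The preactivations form a basis.** Induction on (2) gives the following fact.

> **(T)** The entries of $W_l^t-W_l^1$ are polynomials in the data and activations of iterations before $t$, and in the initial weights of layers above $l$.

In this step, order all pairs $(t,l)$ with $1\le l\le L$ lexicographically. Suppose the preactivations before $(t,l)$ are independent modulo constants. By Lemma A.1, their activations and $Y$ are independent variables.

Consider $\sum_ic_i^\top z_l^{t,i}$ plus a combination of earlier preactivations, with rational coefficients and some $c_i\neq0$. It is a polynomial in those variables. The coefficient of the variable $h_{l-1,j}^{t,i}$ is $(c_i^\top W_l^t)_j$, which is nonzero by (T). So the combination is not constant.

By induction, the preactivations form a basis of $Z$. By Lemma A.1, $\mathbb R[Y,h]$ is a polynomial ring, where $h$ lists all activations.

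**Step 3: Varying the exponentials.** The preactivations and the program's exponent arguments generate a free abelian group modulo constants. Choose a basis $a_1,\dots,a_N$ consisting of integer combinations of them. Let $\Lambda$ be its rational span, and put $\xi_j=e^{a_j}$.

Every exponential in the program or the network is a constant times a Laurent monomial in $\xi$. All values therefore lie in $\mathbb K=\mathbb R(Y,\xi)$. By Lemma A.1, $Y$ and $\xi$ are independent variables.

Let $\mathbb F=\mathbb R(X,\xi)$, and write $\operatorname{td}$ for transcendence degree over $\mathbb F$. This field contains all exponentials and activations. By (T), for each $t$ the entries of $W_1^t,\dots,W_L^t$ generate $\mathbb K$ over $\mathbb F$. Hence they are algebraically independent over $\mathbb F$.

For a $\mathbb Q$-linear map $\phi:\Lambda\to\mathbb R$, define a derivation $\partial_\phi$ and an automorphism $\gamma_\phi$ of $\mathbb K$ over $\mathbb R(Y)$ by

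$$\partial_\phi\xi_j=\phi(a_j)\,\xi_j,\qquad \gamma_\phi\xi_j=e^{\phi(a_j)}\xi_j .$$

Both preserve $\mathbb F$. For an activation $h=\sigma(z)$,

$$\partial_\phi h=\phi(z)\,h(1-h),\qquad\gamma_\phi h=\sigma(z+\phi(z)).$$

Let $\Lambda_s^\perp$ be the set of maps $\phi$ that vanish on $\Lambda_s$. For such a $\phi$, the first $s$ values of the program are killed by $\partial_\phi$ and fixed by $\gamma_\phi$. Each argument exponentiated by time $s+1$ is an input, a constant, or one of these values. So $\partial_\phi$ also kills every function in $\Lambda_{s+1}$.

**Lemma A.2.** *Suppose $g\in\mathbb R[Y,h]$ lies in $\Lambda_{s+1}$ or has been computed by time $s$. If an activation $h_a=\sigma(z_a)$ occurs in $g$, then $z_a\in\Lambda_s$.*

*Proof.* Let $g$ have degree $d\ge1$ in $h_a$, with leading coefficient $A$. The coefficient of $h_a^{d+1}$ in $\partial_\phi g$ is $-d\,\phi(z_a)A$. Since $\partial_\phi g=0$ for all $\phi\in\Lambda_s^\perp$, every such $\phi$ vanishes on $z_a$. ∎

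**Step 4: No level is skipped.** Let $\zeta\in\Lambda_{s+1}\cap Z$ have highest level $(t,l)$. Write its component at that level as $\sum_ic_i^\top z_l^{t,i}$.

*Case $l>f$.* Choose $i$ with $c_i\ne0$. No preactivation of lower level involves $h_{l-1}^{t,i}$. Hence every entry $h_{l-1,j}^{t,i}$ occurs in $\zeta$, with coefficient $(c_i^\top W_l^t)_j\neq0$. Lemma A.2 puts all entries of $z_{l-1}^{t,i}$ in $\Lambda_s$. Repeating the argument does the same for $z_{l-2}^{t,i},\dots,z_f^{t,i}$.

*Case $l=f$ and $t\ge2$.* Write $\delta_f^{t,i}=G^{t,i}(h_L^{t,i}-y^{t,i})$, where

$$G^{t,i}=D_f^{t,i}(W_{f+1}^t)^\top D_{f+1}^{t,i}\cdots D_{L-1}^{t,i}(W_L^t)^\top$$

is invertible over $\mathbb K$. If $f=L$, it is the identity. By (2),

$$z_f^{t,i}=W_f^{t-1}h_{f-1}^{t,i}-\eta\sum_{i'}\big\langle h_{f-1}^{t-1,i'},h_{f-1}^{t,i}\big\rangle\,\Pi_fG^{t-1,i'}\big(h_L^{t-1,i'}-y^{t-1,i'}\big). \tag{3}$$

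Here $\Pi_fc_i=c_i$, and lower levels do not involve $h_L^{t-1,1}$. The gradient of $\zeta$ with respect to $h_L^{t-1,1}$ is therefore

$$-\eta\Big(\sum_i\big\langle h_{f-1}^{t-1,1},h_{f-1}^{t,i}\big\rangle c_i\Big)^{\!\top}G^{t-1,1}.$$

It is nonzero, because the inner products are linearly independent polynomials. By Lemma A.2, $\Lambda_s$ contains a preactivation of level $(t-1,L)$.

Thus one instruction advances $\operatorname{lev}$ by at most one level. The output $\Pi_fW_f^{\tau+1}$ involves an entry of $h_L^{\tau,1}$, since $\Pi_fG^{\tau,1}\neq0$. By Lemma A.2, the program reaches level $(\tau,L)$. Finally, the first case applied at $s=s(t,l)$ gives the last assertion of Lemma III.1. ∎

We will also use this consequence of the definition of $s(t,l)$.

> **(E)** Assign arbitrary real numbers to the preactivations of level at least $(t,l)$, and zero to the others. This assignment extends to some $\phi\in\Lambda_{s(t,l)}^\perp$.

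Indeed, the resulting map on $Z$ vanishes on $\Lambda_{s(t,l)}\cap Z$.

## Appendix B: Proof of the Lower Bound

**Step 1: Counting the parameters of an interval.** For $s\le s'$, define

$$\mathcal J(s,s')=\{\partial_\phi z:\ \phi\in\Lambda_s^\perp,\ z\text{ a scalar preactivation in }\Lambda_{s'}\}.$$

Each element is a rational combination of derivatives $\partial_\phi u$, where $u$ ranges over the arguments exponentiated in $(s,s']$. Earlier arguments contribute zero.

Let the interval contain $N$ FLOPs. Of these, $N_+$ are charged and $N_\times=N-N_+$ are products or quotients.

**Lemma B.1.** *Write $\mathcal J=\mathcal J(s,s')$.*

*(a) We have $N\ge2\operatorname{td}\mathcal J$ and $N_+\ge\operatorname{td}\mathcal J$.*

*(b) Let $s_0\le s$. Let $\mathcal V$ be the set of values computed in $(s_0,s]$ that are, or descend from, an exponential in $(s_0,s]$ and are operands in $(s,s']$. For all $\psi_1,\dots,\psi_J\in\Lambda_{s_0}^\perp$,*

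$$\operatorname{td}\bigcup_{c=1}^J\gamma_{\psi_c}\mathcal J\;\le\;\min\{N_+,2N_\times\}+J|\mathcal V|.$$

*Proof of (b).* Let $\mathbb K_0$ be the field generated by $\mathbb R$, the inputs and the first $s_0$ values. Every operand that comes from outside $(s,s']$ lies in $\mathbb K_0\cup\mathcal V$. We construct, in two ways, a set $\Theta\subset\mathbb K_0$ with $\mathcal J\subset\mathbb F(\Theta,\mathcal V)$. Any field of this form is closed under $\partial_\phi$ for $\phi\in\Lambda_s^\perp$, since $\partial_\phi$ kills $\Theta$ and $\mathcal V$.

In the first construction, represent each value as $\lambda g$, with $\lambda\in\mathbb K_0$ and $g\in\mathbb F(\Theta,\mathcal V)$.

- Elements of $\mathbb K_0$ have $g=1$. Exponentials and elements of $\mathcal V$ have $\lambda=1$.
- Products and quotients preserve the form.
- For $\lambda g\pm\lambda'g'$ with $\lambda\neq0$, add $\lambda'/\lambda$ to $\Theta$. If $\lambda=0$, nothing is needed.
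- For each exponential, add the factor $\lambda$ of its argument to $\Theta$.

All arguments exponentiated in the interval now lie in $\mathbb F(\Theta,\mathcal V)$, and so does $\mathcal J$. Moreover, $|\Theta|\le N_+$.

In the second construction, represent each value as $\lambda+g$. Elements of $\mathbb K_0$ have $g=0$, while exponentials and elements of $\mathcal V$ have $\lambda=0$. Sums and differences preserve the form. For a product or quotient, add the terms $\lambda$ of both operands to $\Theta$. Since $\partial_\phi(\lambda+g)=\partial_\phi g$, we again have $\mathcal J\subset\mathbb F(\Theta,\mathcal V)$, now with $|\Theta|\le2N_\times$.

Each $\gamma_{\psi_c}$ preserves $\mathbb F$ and fixes $\Theta$. The union therefore lies in $\mathbb F(\Theta,\gamma_{\psi_1}\mathcal V,\dots,\gamma_{\psi_J}\mathcal V)$, which proves (b).

*Proof of (a).* The bound on $N_+$ is (b) with $s_0=s$, $J=1$ and $\psi_1=0$.

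For the bound on $N$, call a value computed in $(s,s']$ *active* if it is an exponential or has an active operand. All other values up to time $s'$ are killed by every $\partial_\phi$ with $\phi\in\Lambda_s^\perp$. Let $N_e$ count the exponentials in the interval. Let $N_1$ and $N_2$ count its arithmetic operations with exactly one and exactly two active operands.

Adjoin to $\mathbb F$ the inactive operands of the $N_1$ operations. The resulting field contains all active values and is closed under these derivations. Hence

$$\operatorname{td}\mathcal J\le N_1.$$

Next, write $dv=(\partial_\phi v)_{\phi\in\Lambda_s^\perp}$. We maintain a field $\mathbb F'$, initially $\mathbb F$, such that every active $v$ has $dv=\lambda_vg_v$. Here $\lambda_v\in\mathbb K$ is a scalar and $g_v$ has entries in $\mathbb F'$.

- For an exponential, $dv$ has entries in $\mathbb F$.
- With one active operand $u$, the vector $dv$ is a scalar multiple of $du$.
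- With two active operands, $dv=\mu g_u+\mu'g_{u'}$ for some scalars $\mu,\mu'$. If $\mu\ne0$, adjoin $\mu'/\mu$ to $\mathbb F'$. Otherwise nothing is needed.

Finally, adjoin $\lambda_u$ for each active exponent argument $u$. Then $\mathcal J\subset\mathbb F'$, so

$$\operatorname{td}\mathcal J\le N_2+N_e.$$

Adding the two bounds gives $2\operatorname{td}\mathcal J\le N_1+N_2+N_e\le N$. ∎

**Step 2: The forward stage.** Put $s=s(t,f+1)$ and $s'=s(t,L)$. By Lemma III.1, some example $i$ has all entries of $z_f^{t,i},\dots,z_{L-1}^{t,i}$ in $\Lambda_{s'}$.

Fix $f+2\le l\le L-1$ and $j\le n$. By (E), some $\phi\in\Lambda_s^\perp$ equals $1$ on $z_{l-1,j}^{t,i}$ and $0$ on all other preactivations. Then

$$\partial_\phi z_l^{t,i}=h_{l-1,j}^{t,i}\big(1-h_{l-1,j}^{t,i}\big)\,W_l^te_j .$$

The scalar factor is a nonzero element of $\mathbb F$. So $\mathbb F(\mathcal J)$ contains all entries of $W_{f+2}^t,\dots,W_{L-1}^t$, and $\operatorname{td}\mathcal J\ge N_F$. Lemma B.1(a) proves part 1 of Proposition V.1.

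**Step 3: Masked Jacobians contain almost all the weights.**

**Lemma B.2.** *Let $1\le j\le p-1$. Consider the $j\kappa$ products*

$$\Pi_fV_1\Delta_1^{(c)}V_2\Delta_2^{(c)}\cdots\Delta_{p-1}^{(c)}V_p,\qquad c=1,\dots,j\kappa,$$

*where the $V_u$ are $n\times n$ matrices and the $\Delta_u^{(c)}$ are diagonal. At some real point, the Jacobian of their entries with respect to $V_2,\dots,V_p$ has rank at least $j(n^2-n)$.*

*Proof.* Partition the $n$ coordinates into $\kappa$ groups of size at most $m$, with coordinate projections $Q_1,\dots,Q_\kappa$. Let $V_1$ map the unit vectors of each group to distinct unit vectors in the range of $\Pi_f$. Then $\Pi_fV_1Q_gA=0$ for all $g$ forces $A=0$.

Take $V_2=\dots=V_p=I$ and $\Gamma=\operatorname{diag}(1,\dots,n)$. Index the products by pairs $(g,u)$ with $1\le g\le\kappa$ and $1\le u\le j$. In product $(g,u)$, set $\Delta_1=Q_g$, and set $\Delta_u=\Gamma$ if $u\ge2$. All other diagonal factors are $I$.

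Describe a perturbation of $V_2,\dots,V_p$ by its partial sums $S_u=\dot V_2+\dots+\dot V_u$, for $2\le u\le p$. This is an invertible change of coordinates. The perturbation is in the kernel of the Jacobian exactly when

$$S_p=0,\qquad S_u\Gamma+\Gamma(S_p-S_u)=0\quad(2\le u\le j).$$

Equivalently, $S_p=0$ and $S_2,\dots,S_j$ are diagonal. The kernel has codimension $n^2+(j-1)(n^2-n)$. ∎

**Step 4: The backward stage.** Put

$$s_0=s(t,f+1),\qquad s=s(t,L),\qquad s'=s(t+1,f+1),$$

and let $\mathcal J=\mathcal J(s,s')$. By Lemma III.1, some example $i$ has all entries of $z_f^{t+1,i}$ in $\Lambda_{s'}$.

Fix any example $i'$ and output neuron $a$. By (E), choose $\phi\in\Lambda_s^\perp$ equal to $1$ on $z_{L,a}^{t,i'}$ and $0$ on all other preactivations. By (3), $\partial_\phi z_f^{t+1,i}$ is a nonzero element of $\mathbb F$ times $\Pi_fG^{t,i'}e_a$.

Write $V_u=(W_{f+u}^t)^\top$. The diagonal factor $D_f^{t,i'}$ commutes with $\Pi_f$ and is invertible over $\mathbb F$. Hence $\mathbb F(\mathcal J)$ contains all entries of

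$$\Pi_fV_1D_{f+1}^{t,i'}V_2\cdots D_{L-1}^{t,i'}V_p,\qquad i'=1,\dots,b. \tag{4}$$

Let $J\ge1$ and $1\le j\le p-1$ satisfy $j\kappa\le Jb$. We claim that some $\psi_1,\dots,\psi_J\in\Lambda_{s_0}^\perp$ satisfy

$$\operatorname{td}\bigcup_{c=1}^J\gamma_{\psi_c}\mathcal J\ge j(n^2-n). \tag{5}$$

By (E), each $\psi_c$ may take arbitrary values on the preactivations of iteration $t$ in layers $f+1,\dots,L-1$, and zero on all others. By (T), $\gamma_{\psi_c}$ then fixes every $V_u$. In (4), it replaces each diagonal entry $\sigma'(z)$ by $\sigma'(z+\psi_c(z))$. This gives $Jb$ products of the form in Lemma B.2, of which we use $j\kappa$.

Lemma B.2 provides a Jacobian minor $\mu(V,\Delta)$ of order $j(n^2-n)$, and a real point $V^0$, such that $\mu(V^0,\cdot)$ is a nonzero polynomial. This polynomial is nonzero at some point with all coordinates in $(0,1/4)$.

Fix an input in $\Omega$. Since $\sigma'$ takes every value in $(0,1/4)$, we can choose the numbers $\psi_c(z)$ so that the shifted diagonal entries equal those coordinates at this input. After substituting the shifted entries, $\mu$ is a nonzero polynomial in $V$ over $\mathbb F$.

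The entries of $V$ are independent over $\mathbb F$. By the Jacobian criterion in characteristic zero, the $j(n^2-n)$ entries selected by the minor are also independent over $\mathbb F$. This proves (5).

For part 2 of Proposition V.1, take $J=1$ and $j=\min\{p-1,\lfloor b/\kappa\rfloor\}$; the case $j=0$ is trivial. An automorphism that preserves $\mathbb F$ preserves $\operatorname{td}$. So $\operatorname{td}\mathcal J\ge N_B$, and Lemma B.1(a) applies.

For part 3, take $j=p-1$ and $J=\lceil(p-1)\kappa/b\rceil$. The set $\mathcal V$ consists of the stored values, so $|\mathcal V|\le M$. Lemma B.1(b) and (5) give $N_+\ge N_B'$ and $N_\times\ge N_B'/2$. Hence $N\ge\frac32N_B'$. ∎

## Appendix C: Derivation of the Upper Bounds

### A. Proof of Lemma IV.1

**Step 1: Two columns.** We show that, for every $\varepsilon>0$ and a suitable $g$, the space $\{I_2\otimes W:W\in\mathbb R^{g\times g}\}$ lies in the span of at most $(1+\varepsilon)g^2$ rank-one matrices. The pairing of transposed entries below follows an idea of Hopcroft and Kerr [19].

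Let $k+1$ be a power of two and $g=d^k$. The Hamming code $\mathcal C\subset\{\pm1\}^k$ has $2^k/(k+1)$ words. Every word outside it differs from a codeword in exactly one position.

Let $S_1$ be spanned by the matrix units $\bigotimes_uE_{i_uj_u}$ with $i_u=j_u$ for some $u$. There are at most $kg^2/d$ of them. A basis of $\mathbb R^{g\times g}$ modulo $S_1$ is given by

$$B(\pi,\chi)=\bigotimes_{u=1}^k\big(E_{i_uj_u}+\chi_uE_{j_ui_u}\big),$$

where $\pi$ lists pairs $i_u<j_u$ and $\chi\in\{\pm1\}^k$. Modulo $S_1$, this matrix equals the rank-one matrix $\bigotimes_uR_u$, where

$$R_u=(e_{i_u}+\chi_ue_{j_u})(e_{i_u}+e_{j_u})^\top.$$

Let $S$ be spanned by $S_1$ and the $B(\pi,\chi)$ with $\chi\in\mathcal C$. Then $\mathbb R^{2\times2}\otimes S$ is spanned by at most $4g^2\big(\frac kd+\frac1{k+1}\big)$ rank-one matrices.

Now let $\chi\notin\mathcal C$ differ from $\chi'\in\mathcal C$ in one position. For notation, take it to be the first, and put $i=i_1$ and $j=j_1$. The matrix

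$$A=\begin{pmatrix}E_{ij}&E_{ii}\\ \chi_1E_{jj}&\chi_1E_{ji}\end{pmatrix}\otimes R_2\otimes\dots\otimes R_k$$

has rank one, and its off-diagonal blocks lie in $S_1$. Modulo $S_1$, its diagonal blocks have sum $B(\pi,\chi)$ and difference $B(\pi,\chi')\in S$. Thus

$$2A\equiv I_2\otimes B(\pi,\chi)\pmod{\mathbb R^{2\times2}\otimes S}.$$

In total, $g^2\big(1+\frac{4k}d+\frac4{k+1}\big)$ rank-one matrices suffice. Choose $k$ large, and then $d$ large.

**Step 2: Any fixed number of columns.** Apply Step 1 with a smaller $\varepsilon$ and take Kronecker powers. This gives the same statement with $I_2$ replaced by an identity matrix of order at least $b$.

The statement is a bilinear algorithm for multiplying a $g\times g$ matrix by a $g\times b$ matrix with at most $(1+\varepsilon)g^2$ products. Apply it to blocks of size $\lceil n/g\rceil$, padding with zeros.

The linear combinations of blocks of $W$ form the preprocessing and cost $O(n^2)$. Each product is a matrix–vector product with $\lceil n/g\rceil^2$ multiply–accumulates. The remaining combinations involve only vectors and cost $O(n)$. ∎

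### B. Proof of Theorem IV.2

By (2), Algorithm 1 maintains $W_l^t=\bar W_l-U_lH_l^\top$, so its output is exact. It stores only the activations of layers $f+1,\dots,L-1$ and the preactivations of layer $L$. Hence $M\le bpn$.

Use Lemma IV.1 with $\varepsilon'=\varepsilon/8$. In each iteration there are $2p$ preprocessed products. The low-rank corrections and entrywise operations cost $O(Lb^2Tn)$.

For $c\le n$, Strassen's algorithm on $c\times c$ blocks computes an $n\times n$ by $n\times c$ product, or an $n\times c$ by $c\times n$ product, in $O(n^2c^{0.81})$ operations. Lines 2, 3 and 5 therefore cost $O\big(P(C+(bT)^{0.81})\big)$ per block. For $\tau\ge T$ and $n\ge bT$,

$$\frac{\Xi_{\rm mac}}{\tau}\le2p(1+\varepsilon')n^2+O\big(Ln(C+b^2T)\big)+O\Big(P\,\frac{C+(bT)^{0.81}}{T}\Big).$$

Choose $T$ large, and then $n$ large. The right side is at most $2pn^2+\varepsilon P/2$, which proves the first claim.

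For the second claim, use forward-mode differentiation [20]. For each example and each trained neuron $j$ of a layer $l'$, set

$$v_{l'}=e_j,\qquad v_{l+1}=W_{l+1}^tD_l^{t,i}v_l .$$

Then $\delta_{l',j}^{t,i}=\langle v_L,\delta_L^{t,i}\rangle$. These vectors travel with the activations as extra columns, so each layer above $f$ needs one product with at most $b(1+\nu)$ columns. No product with $\bar W_l^\top$ is needed. The same estimate holds with $p$ products in place of $2p$, and with constants that also depend on $\nu$. ∎
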